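# Least favorable reference distributions for the Gap statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Tibshirani, Walther & Hastie showed that $k$-means reduces the variance of a log-concave random variable by a factor of at most $k^2$, the value for the uniform distribution. We find the exact range of convexity exponents for which this is true. For $r$th power loss, $r\ge1$, and a density $f$ with finite $r$th moment, the factor is at most $k^r$ whenever $f^{-2/(r+1)}$ is convex. No larger exponent works, and the extremal laws are the uniform and a family of truncated Pareto laws.

We then consider log-concave vectors with a given covariance matrix. A uniform box along the principal components is exactly least favorable for $k=2$. It is also least favorable for any other $k$, once the ratio of the two largest eigenvalues exceeds a constant depending only on $k$. Using a sharp entropy bound from a recent preprint, we show that as $k\to\infty$ the least favorable shape is a simplex.

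## 1 Introduction

Clustering lowers the within-cluster dispersion even when the data contain no groups. The Gap statistic of Tibshirani, Walther & Hastie (2000) therefore compares the observed decrease with the decrease under a one-component reference distribution. Ideally the reference is least favorable: no other one-component law should appear more clustered.

Their Theorem 1 states that the uniform distribution is least favorable for $k$-means among log-concave laws on the line. Their Theorem 2 states that no nondegenerate law has this property in higher dimensions. They go on to recommend a uniform box along the principal components, supported by simulation.

In this paper we extend their Theorem 1 to every power loss $r\ge1$ and to the largest possible class in Borell's scale of convex densities, and we determine all cases of equality. We also show that the theorem has an exact, nondegenerate multivariate version when the covariance matrix is held fixed and its leading eigenvalue dominates. The results are in Sections 3 and 4, earlier work is discussed in Section 5, and the proofs are in Section 7.

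## 2 The population Gap function

Fix $r\ge1$. For a random vector $X$ with $E\|X\|^r<\infty$, let

$$V_X(k)=\min_{c_1,\dots,c_k}E\min_j\|X-c_j\|^r .$$

The minimum is attained (Graf & Luschgy 2000). The case $r=1$ is $k$-medians. The case $r=2$ is $k$-means, and there we write $\mathrm{MSE}_X(k)$. With reference distribution $X^*$, the population Gap function is

$$G(k)=\log\frac{V_{X^*}(k)}{V_{X^*}(1)}-\log\frac{V_X(k)}{V_X(1)}.$$

A member $X^*$ of a class is *least favorable at $k$* if $G(k)\le0$ for every $X$ in the class. For $U$ uniform on an interval, $V_U(k)/V_U(1)=k^{-r}$.

Let $\mathcal S^p$ denote the laws with a log-concave density on $\mathbf R^p$, and $\mathcal S^p(\Sigma)$ those with mean zero and covariance $\Sigma$. Following Borell (1975), we also consider densities for which $f^{-\gamma}$ is convex, where $\gamma>0$ and $f^{-\gamma}=+\infty$ wherever $f=0$. These classes grow with $\gamma$, and each contains $\mathcal S^p$.

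## 3 The univariate reference distribution

**Theorem 1** *Let $r\ge1$, let $X$ have density $f$ on $\mathbf R$ with $E|X|^r<\infty$, and put $\varphi=f^{-2/(r+1)}$.*

*(a) If $\varphi$ is convex, then $V_X(mk)\ge k^{-r}V_X(m)$ for all $m,k\ge1$. In particular,*

$$\frac{V_X(k)}{V_X(1)}\ \ge\ \frac1{k^r}=\frac{V_U(k)}{V_U(1)}. \tag{1}$$

*For each $k\ge2$, equality holds in (1) if and only if the support is a bounded interval and $\varphi$ is affine in its interior.*

*(b) If $f$ is supported on a compact interval on which it is positive and continuous, and $\varphi$ is strictly concave there, then (1) fails for every $k\ge2$.*

For $k$-means the condition is that $f^{-2/3}$ be convex. This admits all Student and Pareto laws with finite variance, and the lognormal laws whose logarithm has variance at most $8/3$. None of these is log-concave. The extremal densities are proportional to $(\alpha+\beta x)^{-3/2}$ on a bounded interval, and the uniform is the only log-concave one.

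The exponent cannot be improved. If $\gamma>2/(r+1)$, the density proportional to $x^{-1/\gamma}$ on $[1,2]$ has $f^{-\gamma}$ convex and falls under (b). This density is monotone, so unimodality does not imply (1).

The theorem also gives a characterization. For any fixed $k\ge2$, a positive $C^2$ density on an open interval has $\varphi$ convex if and only if all its truncations to compact subintervals satisfy (1).

With the uniform reference, part (a) says that $G(mk)\le G(m)$. There are no other comparisons of this kind, even for log-concave laws:

**Theorem 2** *Let $r\ge1$ and $m,n\ge1$. Then $V_X(n)/V_X(m)\ge V_U(n)/V_U(m)$ for all $X\in\mathcal S^1$ if and only if $m$ divides $n$.*

The usual stopping rule compares the Gap at $m$ and $m+1$. By Theorem 2, the uniform is least favorable for this comparison only when $m=1$.

## 4 The multivariate reference distribution

In this section $r=2$. If the covariance is unrestricted, the problem reduces to the line.

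**Corollary 1** *If $X$ has finite second moments and a density $f$ on $\mathbf R^p$ with $f^{-2/(2p+1)}$ convex, then $\mathrm{MSE}_X(k)\ge \mathrm{MSE}_X(1)/k^2$. For each $k\ge2$ this becomes false if $2/(2p+1)$ is replaced by a larger number.*

The constant $1/k^2$ is approached by distributions that collapse onto a line. To obtain a useful reference, we fix a positive definite $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. By a *principal component box* we mean the uniform law on a centered box whose edges follow an orthonormal eigenbasis of $\Sigma$ and have lengths $\sqrt{12\lambda_i}$. It belongs to $\mathcal S^p(\Sigma)$.

**Theorem 3** *For each $k\ge2$ there is a constant $C_k$, depending only on $k$, with $C_2=1$, such that the following holds. If $p\ge2$ and $\lambda_1\ge C_k\lambda_2$, then*

$$\min_{X\in\mathcal S^p(\Sigma)}\mathrm{MSE}_X(k)=\frac{\lambda_1}{k^2}+\lambda_2+\dots+\lambda_p. \tag{2}$$

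*The minimizers are exactly the laws whose projection on some leading eigenvector is uniform. In particular, a principal component box is least favorable at $k$.*

For $k=2$ there is thus no condition on $\Sigma$. A condition is needed already for $k=3$. Cutting an equilateral triangle into three congruent kites gives $\mathrm{MSE}(3)/\mathrm{MSE}(1)\le11/36$. For a square the ratio is at least $1/\pi>11/36$, because a set of area $a$ has moment of inertia at least $a^2/(2\pi)$. Moreover, (2) requires $C_k\ge k^2/4$ for even $k$, as one sees by cutting the box into a $(k/2)\times2$ grid.

Next we let $k$ grow with $\Sigma$ fixed. Put

$$v_p=\frac{(p+1)^{(p+1)/2}(p+2)^{p/2}}{p!},$$

the volume of a simplex with identity covariance. We use Theorems 1.2 and 1.1 of the preprint OpenAI (2026):

- **(E1)** Every log-concave density $F$ on $\mathbf R^n$ satisfies $-\int F\log F\ge n+\frac12\log\det\mathrm{Cov}(F)$.
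- **(E2)** A convex body in $\mathbf R^p$ whose uniform law has covariance $\Sigma$ has volume at least $v_p\sqrt{\det\Sigma}$, with equality exactly for simplices.

Only Theorem 4 and the remarks after it depend on these two results. Let $Q_p$ be Zador's constant, the limit of $k^{2/p}\,\mathrm{MSE}(k)$ for the unit cube.

**Theorem 4** *Given (E1) and (E2), for every $p\ge1$ and every positive definite $\Sigma$,*

$$\lim_{k\to\infty}k^{2/p}\inf_{X\in\mathcal S^p(\Sigma)}\mathrm{MSE}_X(k)=Q_p\,v_p^{2/p}(\det\Sigma)^{1/p}. \tag{3}$$

*Every uniform law on a simplex in $\mathcal S^p(\Sigma)$ attains this limit. If $X_k\in\mathcal S^p(\Sigma)$ and $k^{2/p}\mathrm{MSE}_{X_k}(k)$ tends to it, then every weak limit point of $X_k$ is uniform on a simplex.*

With the box as reference, the supremum of $G(k)$ over $\mathcal S^p(\Sigma)$ therefore tends to $\log(12/v_p^{2/p})$. This is $0$ for $p=1$, is about $0.14$ for $p=2$, and tends to $\log 12-2\approx0.48$ as $p\to\infty$.

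It also follows that for $p\ge2$ no member of $\mathcal S^p(\Sigma)$ is least favorable at every $k$. By Theorems 3 and 4 it would be uniform on a simplex and have a uniform projection. The simplex would then have two parallel facets, which is impossible.

## 5 Other approaches

The closest earlier result is Theorem 1 of Tibshirani et al. (2000), which is (1) for $r=2$ and log-concave $f$. We know of no earlier determination of the admissible exponents, or of the minima (2) and (3). Their argument works with the quantile function. Ours shows instead that a root of the cost of an interval is subadditive, and it does not assume their result. Hölder's inequality and the coordinatewise reduction behind Corollary 1 appear in their proofs as well.

Information theory gives lower bounds at every $k$ through the entropy; see Marsiglietti & Kostina (2018) for log-concave sources. These bounds lose a constant. Even with the sharp entropy inequality of Melbourne, Nayar & Roberto (2026), Shannon's lower bound gives only $\mathrm{MSE}_X(k)\ge (e/2\pi)\mathrm{Var}(X)/k^2$ on $\mathcal S^1$. Helgeson & Bair (2016) avoid the extremal problem by estimating a unimodal reference from the data.

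Several of our tools are borrowed. Comparing moments by counting sign changes is classical (Karlin & Novikoff 1963). For $r=2$, Lemma 1 bounds the variance on $[a,b]$ by $(EX-a)(b-EX)/3$, one third of the general bound of Bhatia & Davis (2000). For smooth $f$, convexity of $f^{-2/3}$ means that the graph of a second primitive of $f$ has nonpositive affine curvature; Howard (2023) gives related area comparisons.

Matching quantiles across parallel sections, as in Lemma 3, comes from proofs of the Brunn–Minkowski inequality (Henstock & Macbeath 1953). Lemma 4 adapts the exponential measures on cones used by Klartag (2018) and Fradelizi & Marín Sola (2026).

## 6 Discussion

On the line, the uniform reference remains least favorable for many skewed and heavy-tailed components. In several dimensions, Theorem 3 supports a principal component box for two clusters, and for more clusters when the data are sufficiently elongated. Our box takes its side lengths from the variances, whereas the original proposal uses the observed ranges.

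All of these results concern population quantities. The constants $C_k$ for $k\ge3$ come from a compactness argument and are not explicit. It would be useful to know whether they are of order $k^2$, and which laws are least favorable between the ranges of Theorems 3 and 4.

## 7 Proofs

Let $f$ be positive and continuous on an open interval $I$, with finite $r$th moment. For $a<b$ in $I$, or at its possibly infinite endpoints, define

$$C(a,b)=\min_c\int_a^b|x-c|^rf(x)\,dx,\qquad L(a,b)=C(a,b)^{1/(r+1)}.$$

For $[a,b]\subset I$, the minimizer $c\in(a,b)$ is the unique solution of

$$\int_a^c(c-x)^{r-1}f\,dx=\int_c^b(x-c)^{r-1}f\,dx. \tag{4}$$

Write $A=c-a$ and $B=b-c$. Put $K=(r-1)\int_a^b|x-c|^{r-2}f\,dx$ if $r>1$, and $K=2f(c)$ if $r=1$. Finally let

$$\Delta(a,b)=ABK-(r+1)C(a,b).$$

**Lemma 1** *If $\varphi$ is convex on $[a,b]\subset I$ then $\Delta(a,b)\ge0$, and if it is concave then $\Delta(a,b)\le0$. In either case, $\Delta(a,b)=0$ if and only if $\varphi$ is affine on $[a,b]$.*

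**Proof:** We first construct a comparison density. Put $D=B-A$ and $\ell(x)=AB+D(x-c)$. Since $\ell(a)=A^2$ and $\ell(b)=B^2$, the function $\ell$ is positive on $[a,b]$. Let $t=\sqrt\ell$, $z=(x-c)/t$ and $S=t+AB/t$. Then $t-AB/t=Dz$, so

$$S=\sqrt{D^2z^2+4AB},\qquad t=\frac{S+Dz}2,\qquad \frac1t=\frac{S-Dz}{2AB}.$$

Also $dz/dx=S/(2t^2)$, and $z$ increases from $-1$ to $1$. Hence

$$|x-c|^j\ell^{-(r+1)/2}\,dx=2|z|^j\,t^{\,j-r+1}S^{-1}\,dz.$$

Since $S$ is even in $z$, taking $j=r-1$ shows that $f_0=\mu\,\ell^{-(r+1)/2}$ satisfies (4) with the same $c$, for every $\mu>0$. Taking $j=r$ and $j=r-2$ and discarding odd terms, we find that the values of $C$ and $K$ for $f_0$ are

$$C_0=\frac{2\mu}{r+1},\qquad K_0=\frac{2\mu}{AB}.$$

For $r=1$ the second formula follows from $\ell(c)=AB$. Thus $ABK_0=(r+1)C_0$.

Choose $\mu$ so that the common value in (4) is the same for $f_0$ as for $f$. Then $f-f_0$ vanishes at some $x_1\in(a,c)$ and some $x_2\in(c,b)$.

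Suppose $\varphi$ is convex. The convex function $\varphi-f_0^{-2/(r+1)}$ vanishes at $x_1$ and $x_2$. So $f\ge f_0$ on $[x_1,x_2]$ and $f\le f_0$ on the rest of $[a,b]$. Using $\int_c^b(x-c)^{r-1}(f-f_0)=0$, we get

$$\int_c^b(x-c)^r(f-f_0)=\int_c^b(x-c)^{r-1}(x-x_2)(f-f_0)\le0,$$

with strict inequality unless $f=f_0$ on $[c,b]$. For $r>1$ we also get

$$\int_c^b(x-c)^{r-2}(f-f_0)=\int_c^b(x-c)^{r-2}\,\frac{x_2-x}{x_2-c}\,(f-f_0)\ge0.$$

The same argument applies on $[a,c]$, and for $r=1$ we have $f(c)\ge f_0(c)$. Hence $K\ge K_0$ and $C\le C_0$, the latter strictly unless $f=f_0$. Finally, $f=f_0$ exactly when $\varphi$ is affine, since an affine function with two zeros vanishes identically. For concave $\varphi$ all the inequalities reverse. □

**Lemma 2** *Let $a<b<d$ lie in $I$ or at its endpoints. If $\varphi$ is convex on $I$, then*

$$L(a,d)\le L(a,b)+L(b,d).$$

*If $\varphi$ is concave on $I$, the reverse inequality holds. In either case there is equality if and only if $\varphi$ is affine on $(a,d)$.*

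**Proof:** Consider $[u,v]\subset I$, with its quantities $c,A,B,K,C$. The left side of (4) minus the right side is $C^1$ in $(u,v,c)$, with $c$-derivative $K>0$; for $1<r<2$ the singularity in $K$ is integrable. The implicit function theorem and the optimality of $c$ give

$$\partial_uc=\frac{A^{r-1}f(u)}K,\qquad \partial_uC=-A^rf(u),\qquad \partial_vC=B^rf(v).$$

Therefore

$$\partial_vL=\frac{f(v)}{r+1}\Big(\frac{B^{r+1}}C\Big)^{r/(r+1)},\qquad 
\partial_u\log\frac{B^{r+1}}C=\frac{A^{r-1}f(u)}{BKC}\,\Delta(u,v).$$

So $\rho=\partial_u\partial_vL$ is continuous and has the sign of $\Delta$. Since $L(b,v)\to0$ as $v\downarrow b$, integration yields

$$L(a,b)+L(b,d)-L(a,d)=\int_b^d\!\!\int_a^b\rho(u,v)\,du\,dv \tag{5}$$

for $a,d\in I$.

If compact intervals increase to a given interval, their costs $C$ increase to its cost. Indeed, their centers stay bounded, and Fatou's lemma applies along a convergent subsequence. As $\rho$ has constant sign, (5) extends to the endpoints of $I$ by monotone convergence.

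Lemma 1 now gives the inequalities. The right side of (5) vanishes exactly when $\varphi$ is affine on every $[u,v]$ with $a<u<b<v<d$, that is, on $(a,d)$. □

**Proof of Theorem 1:** Let $I$ be the interior of the support. Under either hypothesis, $I$ is an interval on which $f$ is positive and continuous.

Suppose $\varphi$ is convex. If a subinterval $H$ is cut into at most $k$ intervals $H_j$, then Hölder's inequality and Lemma 2 give

$$\sum_jC(H_j)\ \ge\ k^{-r}\Big(\sum_jL(H_j)\Big)^{r+1}\ \ge\ k^{-r}C(H). \tag{6}$$

The cells of $mk$ optimal centers are intervals. Group them into at most $m$ blocks, each of at most $k$ consecutive cells, and apply (6) to each block. The costs of the blocks sum to at least $V_X(m)$, so $V_X(mk)\ge k^{-r}V_X(m)$.

If equality holds in (1) with $k\ge2$, then both steps of (6) are equalities for $H=I$. There are then $k$ cells with equal values of $L$, and equality holds in Lemma 2 when $I$ is split at the first cut point. Hence $\varphi$ is affine on $I$. If $I$ were unbounded, $f$ would decay no faster than $|x|^{-(r+1)/2}$, contradicting $E|X|^r<\infty$.

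For the remaining assertions write $I=(b_0,b_k)$. By continuity, choose $b_1<\dots<b_{k-1}$ with $L(b_0,b_j)=jL(I)/k$. If $\varphi$ is affine, Lemma 2 gives $L(b_{j-1},b_j)=L(I)/k$, so this partition costs exactly $k^{-r}V_X(1)$. If $\varphi$ is strictly concave, it gives $L(b_{j-1},b_j)<L(I)/k$ for $j\ge2$, so the partition costs strictly less. □

The equality argument also shows that the optimal centers for a uniform law are unique: they are the midpoints of $k$ equal cells.

**Proof of Theorem 2:** Theorem 1(a) covers the case where $m$ divides $n$. Otherwise let $\psi(x)=(x-1/m)_+$ and consider the weight $1-\epsilon\psi$ on $[0,1]$. It is log-concave for small $\epsilon>0$, and its normalization does not affect ratios.

Let $V_\epsilon(N)$ be its optimal cost with $N$ centers. By compactness and uniqueness, its optimal centers converge as $\epsilon\to0$ to those of the uniform law. The distance from $x$ to the latter is $d_N(x)=|\{Nx\}-\frac12|/N$, where $\{\cdot\}$ is the fractional part. Inserting each set of optimal centers into the other problem gives

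$$V_\epsilon(N)=V_0(N)-\epsilon\int_0^1d_N^{\,r}\,\psi+o(\epsilon).$$

Write $|\{y\}-\frac12|^r=\kappa+w(y)$, where $w$ has mean zero over a period. Let $\Psi''=w$ with $\Psi(0)=\Psi'(0)=0$. The function $w$ is symmetric about $\frac12$, and on $(0,\frac12)$ it is strictly decreasing with integral zero. Hence $\Psi$ has period one, vanishes at the integers and is positive elsewhere. Two integrations by parts give

$$N^rV_\epsilon(N)=\kappa-\epsilon\kappa\int_0^1\psi-\epsilon\,\frac{\Psi(N/m)}{N^2}+o(\epsilon).$$

Thus $n^rV_\epsilon(n)-m^rV_\epsilon(m)=-\epsilon\Psi(n/m)/n^2+o(\epsilon)$, which is negative for small $\epsilon$. □

**Proof of Corollary 1:** By Borell (1975), if $f^{-\gamma}$ is convex on $\mathbf R^p$ with $0<\gamma<1/p$, then each coordinate has a density $f_i$ with $f_i^{-\gamma/(1-(p-1)\gamma)}$ convex. For $\gamma=2/(2p+1)$ this says that $f_i^{-2/3}$ is convex. Now apply (1) to each term in $\mathrm{MSE}_X(k)\ge\sum_i\mathrm{MSE}_{X_i}(k)$.

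For sharpness, since the classes grow with $\gamma$, we may take $\gamma>2/(2p+1)$ such that $q=1/\gamma-(p-1)$ lies in $(0,3/2)$. Let $f$ be proportional to $x_1^{-1/\gamma}$ on the convex set $\{1\le x_1\le2,\ |x_i|\le\epsilon x_1\text{ for }i\ge2\}$. Then $f^{-\gamma}$ is convex, and $X_1$ has density proportional to $x^{-q}$. By Theorem 1(b), $X_1$ violates (1), and hence so does $X$ for small $\epsilon$. □

The remaining proofs use three standard facts about log-concave densities.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973).
- **(F2)** The densities in $\mathcal S^p(\Sigma)$ have a common bound $Me^{-\|x\|/M}$, with $M$ depending only on $p$ and $\Sigma$ (Kim & Samworth 2016).
- **(F3)** Every sequence in $\mathcal S^p(\Sigma)$ has a subsequence converging weakly to a member of $\mathcal S^p(\Sigma)$. The densities then converge almost everywhere, and locally uniformly in the interior of the limiting support. This follows from (F2), Cule & Samworth (2010), and the local uniform convergence of concave functions.

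The next lemma is the main step toward Theorem 3. It says that a partition which nearly attains the bound (1) for one coordinate explains little of an uncorrelated coordinate.

**Lemma 3** *For each $k\ge2$ there is $M_k<\infty$ with the following property. Let $(X,Y)$ be log-concave in $\mathbf R^2$ with mean zero and identity covariance, and let $J$ be a random variable with values in $\{1,\dots,k\}$. Put $\delta=k^2E\,\mathrm{Var}(X\mid J)-1$. Then*

$$\mathrm{Var}\,E(Y\mid J)\le M_k\,\delta.$$

**Proof:** Theorem 1 gives $\delta\ge0$, and the left side is at most one. If the lemma failed, there would be a sequence of examples with $\mathrm{Var}\,E(Y\mid J)>n\delta$ at the $n$th term, and so $\delta\to0$. We show that $\mathrm{Var}\,E(Y\mid J)\lesssim\delta$ along a subsequence, a contradiction. The index $n$ is suppressed. The symbols $\lesssim$ and $\gtrsim$ denote inequalities valid for all large $n$, with positive constants independent of $n$ and $x$.

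Let $f$ be the density of $X$. Put $c_j=E(X\mid J=j)$, $d(x)=\min_j|x-c_j|$ and $W(x)=k^2d(x)^2-x^2$. For small $\delta$ all $k$ classes have positive probability, by (1) with $k-1$ in place of $k$. We have

$$0\le\int Wf\le\delta.$$

Pass to a subsequence along which $f$ converges as in (F3) and the $c_j$ converge in $[-\infty,\infty]$. By Fatou's lemma and the equality case of Theorem 1, the limit law is uniform on $[-b,b]$, where $b=\sqrt3$, and the limiting centers are the midpoints of its $k$ equal cells. Denote the locally uniform limits of $d$ and $W$ by $d_*$ and $W_*$.

*Step 1: $f$ is close to a truncated exponential density.* Let $\log g$ be a supporting line of $\log f$ at $0$. Then $g\ge f$, and $g\to1/(2b)$ locally uniformly. Put $h=1-f/g$. Since $1-h$ is log-concave with its maximum at $0$, the function $h$ is nondecreasing on $[0,\infty)$, with $h(0)=0$.

Choose $\alpha<0<\beta$ so that $f^\circ=g1_{[\alpha,\beta]}$ has the same mass as $f$ on each side of $0$. Then $\alpha\to-b$, $\beta\to b$, and

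$$\sigma^2:=\int_{-\infty}^0|x-\alpha|\,|f-f^\circ|+\int_0^\infty|x-\beta|\,|f-f^\circ|\ \longrightarrow\ 0.$$

The mean of the log-concave density $f^\circ$ is at most $\sigma^2$ in absolute value. Theorem 1 therefore gives $\int Wf^\circ\ge-\sigma^4$. We claim that

$$\int_0^\infty W\,(f-f^\circ)\gtrsim\int_0^\infty|x-\beta|\,|f-f^\circ|. \tag{7}$$

The masses agree, so we may subtract $W(\beta)$ from $W$. By Fubini's theorem the left side of (7) is then

$$\int_\beta^\infty(W-W(\beta))f+\int_0^\beta T\,dh,\qquad T(x)=\int_x^\beta(W(\beta)-W)\,g.$$

On the last cell $W$ is a convex quadratic, and $W_*'(b)=2b(k-1)>0$. Hence $W'\gtrsim1$ on $[b-\epsilon,\infty)$ for some fixed $\epsilon>0$. So the first integral is $\gtrsim\int_\beta^\infty(x-\beta)f$, and $T(x)\gtrsim(\beta-x)^2$ on $[b-\epsilon,\beta]$.

Since $W_*(b)=0$ and $\int_0^bW_*=0$, the function $T(x)$ converges locally uniformly to $(2b)^{-1}\int_0^xW_*$. This limit is positive for $0<x<b$. To see this, note that $kd_*$ maps Lebesgue measure on $[0,b]$ to itself. Among subsets of $[0,b]$ of measure $x$, the integral of $k^2d_*^2$ thus has minimum $x^3/3$, attained only by $\{kd_*\le x\}$ up to null sets. That set has equal measure in each of the $k$ half-cells that make up $[0,b]$, whereas $[0,x]$ does not.

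It follows that $T(x)\gtrsim(\beta-x)^2$ on $[\frac12,\beta]$, and $T\ge-o(1)$ on $[0,\frac12]$. Log-concavity gives $(1-h(\frac12))^2\ge1-h(1)$. As $h(\frac12)\to0$, this implies $h(\frac12)\le2(h(1)-h(\frac12))$ for large $n$. The contribution of $[0,\frac12]$ is therefore controlled by that of $[\frac12,1]$, and

$$\int_0^\beta T\,dh\gtrsim\int_0^\beta(\beta-x)^2\,dh=2\int_0^\beta(\beta-x)h\,dx.$$

This proves (7). Together with its mirror image, it gives $\delta+\sigma^4\gtrsim\sigma^2$, so that

$$\sigma^2\lesssim\delta. \tag{8}$$

Put $\omega(x)=\min\{1,\sigma^2/(x-\beta)^2\}$. The function $h$ is monotone on $[0,\beta]$, and $f(y)\ge\min\{f(0),f(x)\}\gtrsim f(x)$ for $0\le y\le x$. The definition of $\sigma$ therefore yields

$$h\lesssim\omega\ \text{ on }[0,\beta),\qquad f\lesssim\omega\ \text{ on }(\beta,\infty). \tag{9}$$

The mirror bounds hold on the negative axis. In particular $h(-1)\lesssim\sigma^2$.

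*Step 2: the regression of $Y$ on $X$ is small.* Where $f(x)>0$, let $m(x)$ and $q_x(\cdot)$ be the conditional mean and quantile function of $Y$ given $X=x$. Extrapolate from the points $-1$ and $0$ by setting

$$\bar f(x)=f(0)^{1+x}f(-1)^{-x},\quad \bar q_x=(1+x)q_0-xq_{-1},\quad \bar m(x)=(1+x)m(0)-xm(-1).$$

For fixed $\tau\in(0,1)$, the set $\{(x,y):y\le\bar q_x(\tau)\}$ is a half-plane. By (F1), the function $x\mapsto f(x)P(Y\le\bar q_x(\tau)\mid X=x)$ is log-concave. It equals $\tau f(x)$ at $x=-1$ and $x=0$, so it is at most $\tau\bar f(x)$ for $x\ge0$.

Fix $x\ge0$ with $f(x)>0$, and let $s=f(x)/\bar f(x)\in(0,1]$. The last bound gives $\bar q_x(\tau)\le q_x(\tau/s)$ for $\tau<s$. Integrating over $\tau\in(0,s)$,

$$s\,(m(x)-\bar m(x))\ge\int_0^s(\bar q_x(\tau)-\bar m(x))\,d\tau .$$

The integrand has integral zero over $(0,1)$. Its $L^4$ norm is $\lesssim1+x$, by (F2) for the joint density and because $f(0),f(-1)\gtrsim1$. Apply Hölder's inequality on the shorter of $(0,s)$ and $(s,1)$, and repeat the argument for $-Y$. This gives

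$$f(x)\,|m(x)-\bar m(x)|\lesssim(1+x)\,\bar f(x)\min(s,1-s)^{3/4}. \tag{10}$$

For $0\le x<\beta$ we have $\bar f\lesssim1$ and $s=(1-h(x))(1-h(-1))^x$, so $1-s\lesssim\omega(x)$ by (9). For $x>\beta$ we write $\bar fs^{3/4}=\bar f^{1/4}f^{1/12}f^{2/3}$. Here $(1+x)^2\bar f^{1/4}f^{1/12}\lesssim1$, by (F2) and because the slope of $\log\bar f$ tends to zero. In both ranges, (9) and (10) give

$$(1+x)f(x)\,|m(x)-\bar m(x)|\lesssim\omega(x)^{2/3}. \tag{11}$$

The integral of the right side is $\lesssim\sigma$.

For $x\le0$ the same argument applies with $\bar m$ replaced by the affine function that agrees with $m$ at $0$ and $1$. By (11) at $x=1$, the two affine functions differ by $\lesssim\sigma|x|$. Therefore

$$E\big[(1+|X|)\,|m(X)-\bar m(X)|\big]\lesssim\sigma.$$

The intercept and slope of $\bar m$ are $E\bar m(X)$ and $E[X\bar m(X)]$. Since $Em(X)=E[Xm(X)]=0$, both are $\lesssim\sigma$ in absolute value. With (8) we conclude that

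$$E|m(X)|\lesssim\sqrt\delta. \tag{12}$$

*Step 3: $J$ is nearly a function of $X$.* Let $J_0$ be the index of the center nearest to $X$. Let $D$ be the distance from $X$ to the set of midpoints $(c_i+c_j)/2$, $i\ne j$. The centers stay separated, so on $\{J\ne J_0\}$,

$$(X-c_J)^2-d(X)^2=2|c_J-c_{J_0}|\,\Big|X-\frac{c_J+c_{J_0}}2\Big|\gtrsim D.$$

The left side is nonnegative and has expectation at most $\delta/k^2$. Thus $E[D;\,J\ne J_0]\lesssim\delta$. For every $t>0$, using (F2) for the joint density,

$$E[1+|Y|;\,J\ne J_0]\le E\big[1+|Y|;\,D\le t(1+|Y|)\big]+\frac{E[D;\,J\ne J_0]}t\lesssim t+\frac\delta t,$$

with constants independent of $t$. Hence the left side is $\lesssim\sqrt\delta$. In particular $P(J=j)\to1/k$, and by (12),

$$|E[Y;J=j]|\le E|m(X)|+E[|Y|;J\ne J_0]\lesssim\sqrt\delta.$$

So $\mathrm{Var}\,E(Y\mid J)=\sum_jE[Y;J=j]^2/P(J=j)\lesssim\delta$. □

**Proof of Theorem 3:** If the projection of $X$ on a leading eigenvector is uniform, cutting it into $k$ equal intervals shows that $\mathrm{MSE}_X(k)$ is at most the right side of (2). For the converse, take any $X\in\mathcal S^p(\Sigma)$ and let $J$ label an optimal partition.

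For $k=2$ the matrix $\mathrm{Cov}\,E(X\mid J)$ has rank at most one, so its trace equals $\mathrm{Var}\,E(\theta^TX\mid J)$ for some unit vector $\theta$. By (F1) and Theorem 1, this is at most $\frac34\theta^T\Sigma\theta\le\frac34\lambda_1$, which gives (2). Equality forces $\theta$ to be a leading eigenvector and $\theta^TX$ to be uniform.

For $k\ge3$, let $Z_1,\dots,Z_p$ be the standardized principal components, and put $\delta=k^2E\,\mathrm{Var}(Z_1\mid J)-1\ge0$. The covariance matrix of $E((Z_2,\dots,Z_p)\mid J)$ has rank at most $k-1$. Apply Lemma 3 to $Z_1$ and each unit linear combination of $Z_2,\dots,Z_p$. This bounds every eigenvalue of that matrix by $M_k\delta$. Hence

$$\mathrm{MSE}_X(k)=\sum_i\lambda_i\,E\,\mathrm{Var}(Z_i\mid J)\ \ge\ \frac{\lambda_1}{k^2}+\sum_{i\ge2}\lambda_i+\delta\Big(\frac{\lambda_1}{k^2}-(k-1)M_k\lambda_2\Big).$$

With $C_k=1+k^2(k-1)M_k$, the last bracket is positive, which proves (2). Equality forces $\delta=0$, and then $Z_1$ is uniform by Theorem 1. □

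For $0<a<1$ write $N_a(f)=(\int f^a)^{1/(1-a)}$.

**Lemma 4** *Given (E1), every density $f$ in $\mathcal S^p(\Sigma)$ satisfies $N_{(p+1)/(p+3)}(f)\ge v_p\sqrt{\det\Sigma}$.*

**Proof:** Put $n=p+1$, $\psi=f^{-1/(p+3)}$ and $R=\int\psi^{-n}=\int f^{(p+1)/(p+3)}<\infty$. The function $\psi$ is convex, and so is $(x,t)\mapsto t\psi(x/t)$ for $t>0$. Let $\xi$ have the log-concave density on $\mathbf R^n$ proportional to $e^{-t\psi(x/t)}1_{t>0}$.

Substitute $y=x/t$ and $s=t\psi(y)$, so that $dx\,dt=s^p\psi(y)^{-n}\,dy\,ds$. The normalizing constant is thus $p!\,R$. Moreover $\xi=S\zeta$ with $\zeta=(Y,1)/\psi(Y)$, where $Y$ has density $\psi^{-n}/R$ and $S$ is an independent Gamma variable of shape $n$. The entropy of $\xi$ is $\log(p!\,R)+n$.

The matrix

$$H=E\zeta\zeta^T=R^{-1}\int(y,1)(y,1)^Tf(y)\,dy$$

has determinant $R^{-n}\det\Sigma$. With $u=E\zeta$ we have $\mathrm{Cov}\,\xi=n(n+1)H-n^2uu^T$, and $u^TH^{-1}u\le1$ because $H-uu^T$ is positive semidefinite. Therefore

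$$\det\mathrm{Cov}\,\xi=(n(n+1))^n\Big(1-\frac n{n+1}u^TH^{-1}u\Big)\det H\ \ge\ n^n(n+1)^{n-1}R^{-n}\det\Sigma.$$

By (E1), $(p!\,R)^2\ge\det\mathrm{Cov}\,\xi$. Hence $R^{p+3}\ge v_p^2\det\Sigma$, which is the assertion. □

**Proof of Theorem 4:** Put $a=p/(p+2)$. Zador's theorem (Graf & Luschgy 2000, Theorem 6.2) states that if $X$ has density $f$ and a finite moment of order greater than two, then

$$k^{2/p}\,\mathrm{MSE}_X(k)\to Q_pN_a(f)^{2/p}.$$

Both sides are homogeneous of degree one in $f$, so the statement also applies to unnormalized densities. For a uniform law $N_a$ is the volume of the support, so a simplex attains the right side of (3).

Now $N_a(f)=(E[f(X)^{-(1-a)}])^{1/(1-a)}$ is a power mean of $1/f(X)$, and $a<(p+1)/(p+3)$. The power mean inequality and Lemma 4 give, for $f$ in $\mathcal S^p(\Sigma)$,

$$N_a(f)\ \ge\ N_{(p+1)/(p+3)}(f)\ \ge\ v_p\sqrt{\det\Sigma}. \tag{13}$$

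If equality holds throughout, then $f$ is uniform on a convex body of volume $v_p\sqrt{\det\Sigma}$. By (E2) this body is a simplex.

Let $X_k\in\mathcal S^p(\Sigma)$ have densities $f_k$. By (F3), every subsequence has a further subsequence $k_i$ along which $f_{k_i}$ converges almost everywhere to a density $f$ in $\mathcal S^p(\Sigma)$. The functions $g_j=\inf_{i\ge j}f_{k_i}$ increase to $f$ almost everywhere. Since $f_{k_i}\ge g_j$ for $i\ge j$, Zador's theorem for $g_j$ and then monotone convergence give

$$\liminf_ik_i^{2/p}\,\mathrm{MSE}_{X_{k_i}}(k_i)\ \ge\ \lim_jQ_pN_a(g_j)^{2/p}=Q_pN_a(f)^{2/p}.$$

Applied to laws that nearly attain the infimum, this and (13) prove (3). If $k^{2/p}\mathrm{MSE}_{X_k}(k)$ tends to the right side of (3), every such limit $f$ has equality throughout (13), and so is uniform on a simplex. □
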